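# Flat Data-Processing Gaps: Second-Order Regret for Diffusion Policies in Maximum Entropy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion policies for maximum-entropy reinforcement learning (ME-RL) are trained on a tractable lower bound of the return, obtained from the data-processing inequality. We study how much true return is lost by maximizing this bound with $K$ Gaussian denoising steps in dimension $d$. We show that the gap of the bound can be made *flat*. For an explicit noise schedule, the smallest achievable gap is of order $d/K$ up to logarithms, but it is the same for every regular target up to $\widetilde O(d^2/K^2)$. Every maximizer of the bound therefore has per-step ME-RL regret $\widetilde O(d^2/K^2)$. The guarantee covers arbitrary multimodality and depends only logarithmically on the temperature and the Lipschitz constant. Two lower bounds complete the picture. No fixed Gaussian schedule improves the exponent of $K$. Learning the schedule tightens the bound but raises the worst-case regret to $\Omega(d/K)$, on an MDP with four states.

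## 1 Introduction

Diffusion policies can represent the multimodal action distributions that arise in ME-RL, but their entropy is intractable. The usual remedy comes from diffusion samplers (Zhang & Chen, 2022; Vargas et al., 2023): the data-processing inequality (DPI) bounds the entropy by a sum of log ratios of forward and reverse kernels (Celik et al., 2025). Sanokowski, Patil & Khadiv (2025) turn these log ratios into the rewards of a diffusion-augmented MDP (DA-MDP). They learn the noise schedule together with the policy and prove an improvement bound for the augmented return.

They also point out that improving the augmented objective need not improve the original one, and they measure a large difference between the two. In their example, the diffusion variables contribute 284.6 nats to a bound of 288.4, while the executed actions contribute 3.7. This leaves the basic question about the method open: **how good is a policy that maximizes the bound?**

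The direct answer is that the regret is at most the gap, which is of order $d/K$. This ignores that a constant gap costs nothing. What harms the policy is the variation of the gap across states and action distributions, since the agent is rewarded for going where the bound is tight. We show that this variation can be cancelled to second order.

**The results are the following.**

- **A sharpened DPI** (Theorem 1). For a log-uniform schedule, every denoising chain has gap at least $\Gamma_K-\widetilde O(d^2/K^2)$, where $\Gamma_K$ is explicit. Every regular target attains $\Gamma_K$ to the same accuracy.
- **Second-order regret** (Theorem 2). With this schedule, the true regret of any policy is at most its DA-MDP optimization error plus $\widetilde O(d^2/K^2)$.
- **Learning the schedule loses an order** (Theorem 3). A jointly learned schedule has worst-case regret $\Omega(d/K)$.
- **Second order is optimal** (Theorem 4). Every fixed Gaussian schedule has worst-case regret $\widetilde\Omega(d/K^2)$.

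## 2 Setup and Background

Throughout, $c$ and $C$ are positive universal constants that may change between lines, and $\phi$ is the standard Gaussian density. Matrix norms are Frobenius norms.

### 2.1 Maximum-Entropy Reinforcement Learning

Consider an MDP with actions $x\in\mathbb R^d$, reward $R$, discount $\gamma$, horizon $H=1/(1-\gamma)$ and temperature $\tau>0$. Squashed actions $\tanh x$ are covered by adding $\tau$ times the log-Jacobian to $R$. The return of a policy $q$ is

$$\mathcal J_{\rm ME}(q)=\mathbb E\sum_{t\ge0}\gamma^t\big(R(s_t,x_t)-\tau\log q(x_t\mid s_t)\big).$$

We assume that the soft Bellman equation

$$V^*(s)=\tau\log\int e^{Q^*(s,x)/\tau}dx,\qquad Q^*(s,x)=R(s,x)+\gamma\,\mathbb E[V^*(s')\mid s,x]$$

has a bounded solution. The optimal policy is $\pi_s^*=e^{(Q^*(s,\cdot)-V^*(s))/\tau}$, and its return is $\mathcal J^*$.

For $L\ge2$, a positive density $\pi$ is **$L$-regular** if

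$$\mathbb E_\pi|x|^2\le L,\qquad |\log\pi(x)-\log\pi(y)|\le L(1+|x|+|y|)\,|x-y|.$$

An MDP is $L$-regular if every $\pi_s^*$ is. For example, suppose the action-value function is $\Lambda$-Lipschitz in a squashed action in $(-1,1)^d$. Each squashed coordinate then has density at most $1+\Lambda/\tau$, and one may take $L=Cd(1+\Lambda/\tau)$. Our upper bounds depend on $L$ only through $\log L$.

### 2.2 Gaussian Diffusion Policies and the DPI Gap

A **schedule** consists of vectors $a_k\in\mathbb R^d$ and positive vectors $b_k,\sigma_k,\nu$, shared by all environment states. It defines forward kernels

$$\vec p_k(\cdot\mid x^{k-1})=\mathcal N(a_k\odot x^{k-1},\operatorname{diag}b_k^2),\qquad k=1,\dots,K.$$

A **chain** $q$ draws $x^K\sim\mathcal N(0,\operatorname{diag}\nu^2)$ and then $x^{k-1}\sim\mathcal N(m_k(x^k),\operatorname{diag}\sigma_k^2)$, with arbitrary measurable means $m_k$. Write $q_0$ for the law of the action $x^0$. A diffusion policy assigns a chain $q_s$ to each state.

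For a target density $\pi$, let $p^\pi=\pi(x^0)\prod_k\vec p_k(x^k\mid x^{k-1})$. The chain rule gives

$$\mathcal D(q;\pi):=\mathrm{KL}(q\,\|\,p^\pi)=\mathrm{KL}(q_0\,\|\,\pi)+\Delta(q),\qquad \Delta(q):=\mathcal D(q;q_0)\ge0. \tag{1}$$

We call $\Delta$ the **DPI gap**. The DA-MDP return $\mathcal J_{\rm DA}$ is obtained from $\mathcal J_{\rm ME}$ by replacing $\log q(x^0\mid s)$ with $\log\big(q_s(x^{0:K})/\prod_k\vec p_k\big)$. This is the return of Sanokowski et al. (2025) with their constant prior term retained.

Substitute $R=\tau\log\pi_s^*+V^*(s)-\gamma\mathbb E V^*(s')$ and telescope. With $d^q$ the normalized discounted state distribution, we obtain

$$\operatorname{Reg}(q):=\frac{\mathcal J^*-\mathcal J_{\rm ME}(q)}{\tau H}=\mathbb E_{d^q}\mathrm{KL}(q_{s,0}\|\pi_s^*),\qquad 
\mathcal L(q):=\frac{\mathcal J^*-\mathcal J_{\rm DA}(q)}{\tau H}=\mathbb E_{d^q}\mathcal D(q_s;\pi_s^*). \tag{2}$$

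We take (2) as the definition if a return does not converge absolutely. Since suprema need not be attained, we call $q$ a **near-maximizer** if $\mathcal J_{\rm DA}(q)\ge\sup\mathcal J_{\rm DA}-\tau$. Equivalently, $\mathcal L(q)\le\inf\mathcal L+1/H$.

## 3 Flat Gaps and Their Consequences

We first define the schedule and explain why its gap is flat. We then state the regret bound and the two lower bounds.

### 3.1 The Log-Uniform Schedule

Let $K\ge2$, $N=dKL$ and $\ell=\log N$. Define $\rho$ by $(1+\rho)^{K-1}=N^{10}$, and set

$$t_0=0,\qquad t_k=N^{-8}(1+\rho)^{k-1},\qquad h_k=t_k-t_{k-1},\qquad \tilde h_k=h_kt_{k-1}/t_k .$$

The **log-uniform schedule** uses, in every coordinate,

$$a_k=1,\quad b_k^2=h_k,\quad \nu^2=t_K,\quad \sigma_1^2=t_1,\quad \sigma_k^2=\tfrac12(h_k+\tilde h_k)\quad(k\ge2). \tag{3}$$

Here $h_k$ and $\tilde h_k$ are the forward variance and the bridge variance, the two classical choices of Ho et al. (2020). Define

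$$\Gamma_K=\frac{(K-1)d\rho^2}{16}-\frac{d\rho}{4},\qquad \varepsilon=\frac{\ell^2(d+\ell)}{K}.$$

When $\varepsilon$ is small, $\rho\asymp\ell/K$ and $\Gamma_K\asymp d\ell^2/K$.

**Proof sketch.** In suitable units, the exact reverse kernel at $x^k$ is the law of $Z+\xi$, where $\xi\sim\phi$ and $Z$ has a small covariance $\Sigma_k$. The policy kernel has covariance $(1+\rho/2)I$. To leading order, the best local KL is

$$\tfrac14\|\Sigma_k-\tfrac\rho2I\|^2=\frac{d\rho^2}{16}+\tfrac14\big(\|\Sigma_k\|^2-\rho\operatorname{tr}\Sigma_k\big).$$

To the same order, $\mathbb E\operatorname{tr}\Sigma_{k-1}=\operatorname{tr}\Sigma_k+\rho\operatorname{tr}\Sigma_k-\|\Sigma_k\|^2$. The part of the local KL that depends on the target is therefore an increment of $\frac14\operatorname{tr}\Sigma_k$, and it telescopes. The endpoint values, $0$ and $d\rho/4$, do not depend on the target. The proof must make this valid along arbitrary chains, including those that visit regions where the expansion fails.

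**Theorem 1 (Flat gap).** *Use the schedule (3), and suppose $\varepsilon\le c$.*

*(a) Every chain satisfies $\Delta(q)\ge\Gamma_K-C\varepsilon^2$. This remains true with an arbitrary prior for $x^K$.*

*(b) For every $L$-regular $\pi$, there is a chain with $\mathcal D(q;\pi)\le\Gamma_K+C\varepsilon^2$. Its means depend measurably on $\pi$.*

Part (a) assumes nothing about the means. It says that the usual entropy lower bound remains valid after adding $\Gamma_K-C\varepsilon^2$ to it. The proof is in App. A.

### 3.2 Second-Order Regret

**Theorem 2 (Regret bound).** *Use the schedule (3) in an $L$-regular MDP, and suppose $\varepsilon\le c$. Every diffusion policy satisfies*

$$\operatorname{Reg}(q)\le\frac{\sup_{q'}\mathcal J_{\rm DA}(q')-\mathcal J_{\rm DA}(q)}{\tau H}+C\,\frac{(d+\ell)^2\ell^4}{K^2}.$$

*Proof.* By (1), (2) and Theorem 1(a), $\operatorname{Reg}(q)\le\mathcal L(q)-\Gamma_K+C\varepsilon^2$. Using the chain of Theorem 1(b) at each state gives $\inf\mathcal L\le\Gamma_K+C\varepsilon^2$. Combine the two inequalities. ∎

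The bound holds for every policy, so it includes parametric and partially trained ones. The case $\gamma=0$ covers diffusion samplers trained with the reverse path KL.

### 3.3 Learned Schedules Are Only First Order

Suppose now that the schedule is optimized over a family $\mathcal B$, jointly with the means. We say that $\mathcal B$ **fits a Gaussian** if the infimum of $\mathcal D(q;\phi)$ over $\mathcal B$ and all means is zero.

This holds for the variance-preserving kernels of Sanokowski et al. (2025) with free coefficients $\delta_k$. Rescale so that $\nu=1$. Their kernels then have $a_k=1-\delta_{k-1}/2$, $b_k^2=\delta_{k-1}$ and $\sigma_k^2=\delta_k$. Take $\delta_k\equiv\delta$ and $m_k(x)=(1-\delta/2)x$. The chain is reversible for $\mathcal N(0,(1-\delta/4)^{-1}I)$, so $\mathcal D(q;\phi)\to0$ as $\delta\to0$. Any larger family also fits a Gaussian.

**Theorem 3 (Learned schedules).** *Let $d,K\ge1$ and $H\ge2+CK\log(2K)/d$. There is a $CdH$-regular MDP with four states such that, for every family $\mathcal B$ that fits a Gaussian, every near-maximizer over $\mathcal B$ and the means has*

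$$\operatorname{Reg}(q)\ge c\,d/K.$$

In this MDP the agent abandons the better of two strategies, because the bound can be made tight on the worse one. The proof is in App. B.

The rate is sharp up to logarithms whenever $\mathcal B$ contains (3) and $\varepsilon\le c$. Indeed, a near-maximizer then has $\operatorname{Reg}\le\mathcal L\le\Gamma_K+C\varepsilon^2+1/H$.

### 3.4 No Fixed Schedule Is Better than Second Order

**Theorem 4 (Order barrier).** *Fix any schedule and any $H\ge2+CK^2\log^3(2K)/d$. There is a $CdH$-regular MDP with three states in which every near-maximizer has*

$$\operatorname{Reg}(q)\ge\frac{c\,d}{K^2\log^3(2K)}.$$

The proof is in App. C. For $H=K^3$, $L=CdH$ and $K$ large, all of these results apply together:

| Schedule | Worst-case regret of near-maximizers |
|---|---|
| Learned over all schedules | $\widetilde\Theta(d/K)$ |
| Log-uniform | $\widetilde O(d^2/K^2)$ |
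| Any fixed schedule | $\widetilde\Omega(d/K^2)$ |

## 4 Related Work

**Diffusion policies.** Sanokowski et al. (2025) and Thilges et al. (2026) give improvement or convergence results for objectives built from entropy lower bounds. Han et al. (2024) prove convergence of policy iteration for a KL-regularized denoising control problem. Vu et al. (2026) study how continuous-time diffusion policies approximate deterministic optima. We instead compare the optimum of the $K$-step surrogate with the true ME-RL optimum.

**Discretization.** Path-space error bounds of order $d/K$ are due to Benton et al. (2024), with refinements by Aghapour et al. (2026) and Wainwright (2026). The covariance recursion in our sketch is the one-step form of the stochastic localization identity used by Benton et al. Kingma et al. (2021) show that the continuous-time variational bound depends on the schedule only through its endpoints. Jain & Zhang (2025) and Jiao et al. (2025) obtain marginal errors $\widetilde O(d^2/K^2)$ for prescribed score-based samplers. These results do not control a maximizer of the bound, which may give up marginal accuracy to reduce its gap. Theorem 1(a) limits what it can gain by doing so.

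**Variational bias and splitting.** Turner & Sahani (2011) observed that variational estimates are biased toward regions where the bound is tight, so a looser but more uniform bound can be preferable. Our results give this principle sharp orders for diffusion policies. The variance in (3) corresponds to Strang (1968) splitting of a viscous Hamilton–Jacobi equation into heat and Hopf–Lax steps. Bensoussan et al. (2026) analyze such equations by splitting. Theorem 4 is inspired by the order barrier for positive splittings (Sheng, 1989; Suzuki, 1991), but requires a bound that is uniform over all $K$-step schedules.

## 5 Conclusion, Limitations and Future Work

The DPI bound need not be tight to select a good policy. A fixed schedule makes its gap constant up to second order, which is the best order a fixed Gaussian schedule can achieve. Optimizing the bound over the schedule destroys this property.

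The results concern the objective, and say nothing about the cost of optimizing it. Theorems 1 and 2 require $K\gtrsim(d+\ell)\ell^2$ with large constants, so they make no prediction for experiments with $K=8$. The schedule (3) also requires reverse variances that are not tied to the forward ones in the way used by Sanokowski et al. (2025). The bounds for fixed schedules match in $K$ up to logarithms but differ by a factor $d$. Closing this difference, and treating Beta kernels and state-dependent schedules, remain open.

## A Proof of Theorem 1

**Assumptions and notation.** Set

$$M=600(d+\ell),\qquad \delta^2=\rho M,\qquad \kappa=d\rho^2/16,\qquad \zeta=K^{-6}.$$

For $\varepsilon\le c$, we have

$$\delta^2+K\kappa\le C\varepsilon,\qquad K\delta^4\le C\varepsilon M,\qquad K\sqrt\zeta=K^{-2}\le\varepsilon^2 .$$

We use Pinsker's inequality and the Donsker–Varadhan inequality

$$\mathbb E_qF\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^F. \tag{DV}$$

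**Proof roadmap.** Step 1 expands the KL between a Gaussian and a Gaussian mixture with small bounded means. Steps 2 and 3 define a bounded potential and prove the one-step cancellation. Step 4 sums it along an arbitrary chain, and Step 5 sums it along a constructed one.

### Step 1: Expand one Gaussian mixture

**Lemma A.1.** *Let $Z$ be centered with covariance $\Sigma$ and $|Z|\le r\le c$. Let $p$ be the density of $Y=Z+\xi$, with $\xi\sim\phi$ independent. Let $0<\alpha\le r^2/d$, $g_m=\mathcal N(m,(1+\alpha)I)$ and $\chi=\|\Sigma\|^2+d\alpha^2\le2r^4$. Then:*

1. $\mathrm{KL}(g_0\|p)=\frac14\|\Sigma-\alpha I\|^2+O(r^2\chi)$.
2. $\mathbb E_{y\sim g_0}\operatorname{tr}\operatorname{Cov}(Z\mid Y=y)=\operatorname{tr}\Sigma-\|\Sigma\|^2+O(r^2\chi)$.
3. $\mathrm{KL}(g_m\|p)\ge\mathrm{KL}(g_0\|p)+|m|^2/4-Cr^2\chi$ *for all $m$.*
4. $\int g_0^2/p\le1+C\chi$, *and* $\int g_m^2/p\le C$ *for* $|m|\le1$.

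*Proof.* Norms and expectations of functions of $y$ are taken under $\phi$. Put

$$U=p/\phi=\mathbb E_Z\,e^{Z\cdot y-|Z|^2/2},\qquad W=g_0/\phi.$$

Jensen's inequality gives $U\ge e^{-r^2/2}\ge1/2$.

Let $U_n,W_n$ be the Hermite components of degree $n$. The components of degree one vanish. With $Z'$ an independent copy of $Z$,

$$\|U_n\|_2^2=\frac{\mathbb E\langle Z,Z'\rangle^n}{n!}\le\frac{r^{2(n-2)}\|\Sigma\|^2}{n!}\quad(n\ge2),\qquad \sum_{n\ge0}u^n\|W_n\|_2^2=(1-u^2\alpha^2)^{-d/2}.$$

In degree two, $\|U_2\|_2^2=\|\Sigma\|^2/2$, $\|W_2\|_2^2=d\alpha^2/2$ and $\mathbb EU_2W_2=\alpha\operatorname{tr}\Sigma/2$. The higher degrees satisfy

$$\sum_{n\ge3}16^n\big(\|U_n\|_2^2+\|W_n\|_2^2\big)\le Cr^2\chi .$$

Hypercontractivity states that $\|F\|_4\le3^{n/2}\|F\|_2$ for a polynomial of degree $n$ (Janson, 1997, Ch. 5). Apply it to $U_n$, $W_n$ and the coordinates of $\nabla U_n$, and use $\|\nabla U_n\|_2^2=n\|U_n\|_2^2$. This gives

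$$\|U-1\|_4+\|W-1\|_4+\|\nabla U\|_4\le C\sqrt\chi\le Cr^2. \tag{A.1}$$

*Part 1.* We have $\mathrm{KL}(g_0\|p)=\mathrm{KL}(g_0\|\phi)-\mathbb E[W\log U]$, and the first term is $d\alpha^2/4+O(d\alpha^3)$. For $U\ge1/2$,

$$\log U=(U-1)-\tfrac12(U-1)^2+O(|U-1|^3).$$

By (A.1) and Hölder's inequality,

$$\mathbb E[W\log U]=\mathbb E(W-1)(U-1)-\tfrac12\mathbb E(U-1)^2+O(\chi^{3/2})=\tfrac\alpha2\operatorname{tr}\Sigma-\tfrac14\|\Sigma\|^2+O(r^2\chi).$$

*Part 2.* Let $S=\mathbb E_Z[|Z|^2e^{Z\cdot y-|Z|^2/2}]$. Then $0\le S\le r^2U$, and the trace of the conditional covariance is $S/U-|\nabla U|^2/U^2$. Write

$$\mathbb E[WS/U]=\mathbb ES+\mathbb E[S(W-U)]-\mathbb E[(S/U)(W-U)(U-1)].$$

The first term is $\operatorname{tr}\Sigma$, and the third is $O(r^2\chi)$. For the second, $W-U$ has no components of degree below two, while

$$\sum_{n\ge2}\|S_n\|_2^2=\sum_{n\ge2}\frac{\mathbb E[|Z|^2|Z'|^2\langle Z,Z'\rangle^n]}{n!}\le Cr^4\chi.$$

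So the second term is also $O(r^2\chi)$. Finally, $\|\nabla U\|_2^2=\|\Sigma\|^2+O(r^2\chi)$ and $\|W/U^2-1\|_2\le Cr^2$. By (A.1), $\mathbb E[W|\nabla U|^2/U^2]=\|\Sigma\|^2+O(r^2\chi)$.

*Part 3.* Since $\nabla^2\log U=\operatorname{Cov}(Z\mid Y=y)\preceq r^2I$, the map $m\mapsto\mathrm{KL}(g_m\|p)$ is $(1-r^2)$-strongly convex. Since $\mathbb E\nabla U=0$, its gradient at zero is $-\mathbb E[(W/U-1)\nabla U]$, which has norm at most $C\chi$. Completing the square proves the claim.

*Part 4.* We have $\int g_0^2/p=1+\mathbb E[(W-U)^2/U]$. Also $\int g_m^2/p\le2\int g_m^2/\phi=2(1-\alpha^2)^{-d/2}e^{|m|^2/(1-\alpha)}$. ∎

### Step 2: Define a bounded potential

Fix any density $\pi$, and write $p=p^\pi$. Let $\mu_{k,x}$ be the law under $p$ of

$$Z=\sqrt{\rho/t_k}\,(x^0-x)\quad\text{given }x^k=x.$$

For a law $\mu$, with $Z,Z'$ independent samples from it, define

$$\Psi(\mu)=\tfrac18\,\mathbb E\min\{|Z-Z'|^2,\,8\delta^2\}\in[0,\delta^2].$$

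This functional is translation invariant and $2\delta^2$-Lipschitz in total variation. It equals $\frac14\operatorname{tr}\operatorname{Cov}(\mu)$ if $\mu$ is supported in a ball of radius $\sqrt2\delta$. Set

$$\psi_k(x)=\Psi(\mu_{k,x}),\qquad \bar\psi_k=\Phi(\psi_k),\qquad \Phi(u)=-\tfrac12\log(1-2u).$$

On $[0,\delta^2]$ we have $\Phi'=1+O(\delta^2)$, so $0\le\bar\psi_k-\psi_k\le C\delta^4$.

Call $x$ **$k$-good** if $\mu_{k,x}(|Z|>\delta)\le\zeta$, and $k$-bad otherwise. Let $k_*$ be the largest $k\ge2$ for which $x^k$ is $k$-bad, with $k_*=1$ if there is none. The event $\{k_*<k\}$ is determined by $x^{k:K}$. Put $\mathcal E=\{k_*\ge2\}$. Under $p$, $|Z|^2$ is distributed as $\rho|\xi|^2$. Markov's inequality and $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$ give

$$p(\mathcal E)\le K\zeta^{-1}2^{d/2}e^{-M/4}\le e^{-M/8}. \tag{A.2}$$

For a chain $q$, let $D_k(x)$ be the KL from its kernel at $x^k=x$ to the exact reverse kernel of $p$. Then

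$$\mathcal D(q;\pi)=\mathrm{KL}(q_K\|p_K)+\sum_{k=1}^K\mathbb E_qD_k(x^k), \tag{A.3}$$

where $q_K,p_K$ are the laws of $x^K$.

At $k=1$, the kernel of $q$ is some $\mathcal N(m,t_1I)$. After scaling by $\sqrt{\rho/t_1}$, its value of $\Psi$ is $\frac\rho4\mathbb E\min\{|\xi|^2,4M\}=d\rho/4+O(\zeta)$. By Pinsker's inequality, for every $x$,

$$|\psi_1(x)-d\rho/4|\le\delta^2\sqrt{2D_1(x)}+C\zeta\le D_1(x)+C\varepsilon^2. \tag{A.4}$$

### Step 3: Prove the one-step cancellation

**Lemma A.2.** *Let $k\ge2$ and let $x$ be $k$-good. For a density $g$ of $x^{k-1}$, write $D(g)=\mathrm{KL}(g\,\|\,p(\cdot\mid x^k=x))$. There is a Gaussian $g_0$, with covariance $\sigma_k^2I$ and mean within $\delta\tilde h_k^{1/2}$ of $x$, such that*

$$\big|D(g_0)+\mathbb E_{g_0}\psi_{k-1}-\psi_k(x)-\kappa\big|\le C\delta^2(D(g_0)+\kappa)+C\sqrt\zeta, \tag{A.5}$$

$$\int g_0^2\big/p(\cdot\mid x^k=x)\le\exp(C\delta^4+2\zeta). \tag{A.6}$$

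*Moreover, every Gaussian $g$ with covariance $\sigma_k^2I$ satisfies*

$$(1+C\delta^2)D(g)+\mathbb E_g\bar\psi_{k-1}-\bar\psi_k(x)\ge(1-C\delta^2)\kappa-C\sqrt\zeta. \tag{A.7}$$

*Proof.* Use the coordinate $y=(x^{k-1}-x)/\tilde h_k^{1/2}$, and write $\mu=\mu_{k,x}$. By the Brownian bridge formula, the exact kernel is $p'=\mu*\phi$. The policy covariance is $(1+\alpha)I$ with $\alpha=\rho/2$. By the Markov property, $\psi_{k-1}$ at $y$ is $\Psi$ of the conditional law of $\sqrt{1+\rho}\,Z$ given $Z+\xi=y$.

**Substep 3.1: Truncate.** Let $\tilde\mu$ be $\mu$ conditioned on $|Z|\le\delta$, with mean $z$ and covariance $\Sigma$. Put $\tilde p=\tilde\mu*\phi$ and $g_m=\mathcal N(z+m,(1+\alpha)I)$. Lemma A.1 applies to $\tilde p$ after centering, with $r=2\delta$.

We can write $p'=(1-\zeta')\tilde p+\zeta'\hat p$, where $\zeta'\le\zeta$ and $\hat p$ is a density. Part 4 then gives (A.6). Also,

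$$\log(1-\zeta)\le\log(p'/\tilde p)\le\sqrt{\zeta\hat p/\tilde p}.$$

Cauchy–Schwarz and part 4 give

$$|D(g_m)-\mathrm{KL}(g_m\|\tilde p)|\le C\sqrt\zeta\qquad(|m|\le1). \tag{A.8}$$

The conditional laws of $Z$ given $y$ under $\mu$ and $\tilde\mu$ differ in total variation by at most $w=\zeta'\hat p/p'\le1$. Since $\int w^2p'\le\zeta$, Cauchy–Schwarz and (A.6) give $\mathbb E_{g_0}w\le C\sqrt\zeta$.

**Substep 3.2: Cancel.** Parts 1 and 2 now show that, with errors $O(\delta^2\chi+\sqrt\zeta)$,

$$D(g_0)\approx\tfrac14\|\Sigma\|^2-\tfrac\rho4\operatorname{tr}\Sigma+\kappa,\qquad 
\mathbb E_{g_0}\psi_{k-1}\approx\tfrac{1+\rho}4\operatorname{tr}\Sigma-\tfrac14\|\Sigma\|^2,\qquad 
\psi_k(x)\approx\tfrac14\operatorname{tr}\Sigma .$$

Here we used $\rho\le\delta^2$. Part 1 also gives $\chi\le C(D(g_0)+\kappa+\sqrt\zeta)$. This proves (A.5).

**Substep 3.3: Allow an arbitrary mean.** Suppose $|m|>1$. Then $g_m$ is at a fixed positive total variation distance from $g_0$, while $g_0$ is close to $p'$ by (A.6). Hence $D(g_m)$ exceeds a positive universal constant. Since $\kappa+\bar\psi_k\le C\delta^2$, (A.7) follows.

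Suppose $|m|\le1$, and put $e=\delta^2(D(g_0)+\kappa)+\sqrt\zeta$. By part 3 and (A.8),

$$D(g_m)\ge D(g_0)+\tfrac12\mathrm{KL}(g_m\|g_0)-Ce. \tag{A.9}$$

Since $\exp(-2\bar\psi_{k-1})=1-2\psi_{k-1}$, (DV) gives

$$\tfrac12\mathrm{KL}(g_m\|g_0)+\mathbb E_{g_m}\bar\psi_{k-1}\ge\Phi(\mathbb E_{g_0}\psi_{k-1}).$$

By (A.5) and $\Phi'=1+O(\delta^2)$,

$$\Phi(\mathbb E_{g_0}\psi_{k-1})-\Phi(\psi_k(x))=\kappa-D(g_0)+O(e).$$

Together these give $D(g_m)+\mathbb E_{g_m}\bar\psi_{k-1}-\bar\psi_k(x)\ge\kappa-Ce$. Finally, (A.9) implies $D(g_0)\le2D(g_m)+C(\kappa+\sqrt\zeta)$. Substituting this into $e$ proves (A.7). ∎

### Step 4: Prove part (a)

Take $\pi=q_0$, so that $\mathcal D(q;\pi)=\Delta:=\Delta(q)$. We may assume $\Delta\le\Gamma_K\le C\varepsilon$. Applying (DV) to $\mathbf 1_{\mathcal E}$ and using (A.2),

$$q(\mathcal E)\le\Delta+2p(\mathcal E)\le C\varepsilon.$$

Multiply (A.7) at step $k$ by $\mathbf 1\{k_*<k\}$, take expectations under $q$, and sum over $k\ge2$. The potential telescopes. Since $D_k\ge0$ and $\bar\psi_K\ge0$,

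$$(1+C\delta^2)\sum_{k\ge2}\mathbb E_qD_k+\mathbb E_q\bar\psi_{k_*}(x^{k_*})\ge(1-C\delta^2)(1-q(\mathcal E))(K-1)\kappa-CK\sqrt\zeta .$$

The right side is at least $(K-1)\kappa-C\varepsilon^2$. By (A.4),

$$\mathbb E_q\bar\psi_{k_*}(x^{k_*})\le\mathbb E_q\bar\psi_1(x^1)+2\delta^2q(\mathcal E)\le d\rho/4+\mathbb E_qD_1+C\varepsilon^2 .$$

With (A.3), this gives $(1+C\delta^2)\Delta\ge\Gamma_K-C\varepsilon^2$. Since $\delta^2\Delta\le C\varepsilon^2$, part (a) follows. The prior played no role. ∎

### Step 5: Prove part (b)

Let $\pi$ be $L$-regular. Use the kernel $g_0$ of Lemma A.2 at $k$-good points with $k\ge2$. At all other points, and at $k=1$, use the mean $m_k(x)=x$. These means are defined by integrals against $\pi$, so they depend measurably on it.

Each drift $m_k(x)-x$ has norm at most $\sqrt{t_K}=N$, and $\sum_k\sigma_k^2\le t_K$. Hence

$$\|x^k\|_{L^4(q)}\le CN^2\quad\text{for all }k. \tag{A.10}$$

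**Substep 5.1: Bad points contribute little.** The target gives mass at least $1/2$ to $\{|u|^2\le2L\}$. By convexity, $\int q_K^2/p_K\le2e^{2L/t_K}\le C$. By (A.6), the likelihood ratio $dq/dp$ of the path stopped at $k_*$ has second moment under $p$ at most $Ce^{C\varepsilon M}$. Cauchy–Schwarz and (A.2) give

$$q(\mathcal E)\le Ce^{C\varepsilon M-M/16}\le Ce^{-M/20}\le CN^{-30}.$$

At a good point, $D_k\le1$ by (A.6). At a bad point, convexity of KL gives $D_k(x)\le\kappa+\frac12\mathbb E_{\mu_{k,x}}|Z|^2$. Conditioning on $x^k=x$ reweights $\pi$ by a decreasing function of $|x^0-x|$, so it cannot increase the mean of $|x^0-x|^2$. In both cases,

$$D_k(x)\le1+(|x|^2+L)/t_1.$$

By (A.10), $\|D_k\|_{L^2(q)}\le CN^{12}$. Therefore

$$\sum_{k\ge2}\mathbb E_q[D_k\mathbf 1_{\mathcal E}]\le CKN^{-3}\le C\varepsilon^2. \tag{A.11}$$

**Substep 5.2: The endpoints contribute little.** Convexity gives $\mathrm{KL}(q_K\|p_K)\le L/(2t_K)\le\varepsilon^2$. Also $\mathbb E_p\psi_K\le\rho L/(4t_K)$. Since $\psi_K\le\delta^2$, Pinsker's inequality gives $\mathbb E_q\psi_K\le C\varepsilon^2$.

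For the last step, let $F=\log\pi(x+\sqrt{t_1}\xi)-\log\pi(x)$ and $u=L\sqrt{t_1}(1+2|x|)$. Regularity gives $|F|\le u|\xi|+Lt_1|\xi|^2$. By Cauchy–Schwarz and Gaussian concentration,

$$D_1(x)=\log\mathbb Ee^F-\mathbb EF\le2\log\mathbb Ee^{|F|}\le C(u\sqrt d+u^2+Lt_1d).$$

By (A.10), $\|u\|_{L^2(q)}\le CLN^{-2}$. Hence $\mathbb E_qD_1\le CK^{-2}\le C\varepsilon^2$. By (A.4),

$$\mathbb E_q\psi_{k_*}(x^{k_*})\ge\mathbb E_q\psi_1(x^1)-\delta^2q(\mathcal E)\ge d\rho/4-C\varepsilon^2 .$$

**Substep 5.3: Sum.** Summing (A.5) over $k>k_*$ gives

$$(1-C\delta^2)\sum_{k\ge2}\mathbb E_q[D_k\mathbf 1\{k_*<k\}]\le(K-1)\kappa+\mathbb E_q\psi_K-\mathbb E_q\psi_{k_*}+C\varepsilon^2\le\Gamma_K+C\varepsilon^2 .$$

The remaining terms of (A.3) are $O(\varepsilon^2)$ by (A.11) and Substep 5.2. Since $\delta^2\Gamma_K\le C\varepsilon^2$, part (b) follows. ∎

## B Proof of Theorem 3

### Step 1: Construct a fork

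Both lower bounds use the following MDP, with $\tau=1$ and $H\ge2$. From the initial state $\circ$, action $x$ leads to branch $B$ with probability $u(x)$, and to branch $A$ otherwise. The function $u$ is 1-Lipschitz and equals one on $\{x_1\ge r\}$, where $r\ge1$.

A branch is a finite set of states. Once inside, the state is drawn uniformly from that set at every step. Each state carries a $Cd$-regular density $\pi_s$, with $\pi_\circ=\phi$. The reward is

$$R(s,x)=\log\pi_s(x)+\eta\,\mathbf 1\{s\in B\},\qquad 0<\eta\le Cd.$$

Put $G=H-1$. Then $\pi_s^*=\pi_s$ on the branches, and $\pi_\circ^*\propto\phi\,e^{G\eta u}$. By (DV), every density $\mu$ satisfies

$$\mathbb E_\mu|x|^2\le4\,\mathrm{KL}(\mu\|\phi)+2d. \tag{B.1}$$

Since $\mathrm{KL}(\pi^*_\circ\|\phi)\le G\eta$, the MDP is $CdH$-regular.

For a diffusion policy, let $p_B$ be the probability of entering $B$. Let $\mathcal D_\circ,\mathcal D_A,\mathcal D_B$ be the values of $\mathcal D(q_s;\pi_s)$, averaged over each branch. Then

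$$\mathcal J_{\rm DA}=-\mathcal D_\circ-(1-p_B)G\mathcal D_A-p_BG(\mathcal D_B-\eta),\qquad \mathcal J_{\rm ME}\le p_BG\eta. \tag{B.2}$$

Playing $\mathcal N((r+2)e_1,I)$ at $\circ$ and $\pi_s$ afterwards shows that $\mathcal J^*\ge0.9\,G\eta-(r+2)^2/2$. Consequently,

$$p_B\le0.6\ \text{ and }\ G\eta\ge5(r+2)^2\quad\Longrightarrow\quad\operatorname{Reg}(q)\ge\eta/10. \tag{B.3}$$

### Step 2: No schedule fits two widths

Fix a schedule, one coordinate, and the target $\mathcal N(0,v)$. The forward variances satisfy $w_0=v$ and $w_k=a_k^2w_{k-1}+b_k^2$. The exact reverse kernels are Gaussian, with variances $c_k=b_k^2w_{k-1}/w_k$.

Let $\omega(z)=(e^z-1-z)/2$. Whatever the means are, this coordinate contributes to the path KL at least

$$\omega\big(\log(\nu^2/w_K)\big)+\sum_k\omega\big(\log(\sigma_k^2/c_k)\big).$$

Since $w_K\prod_kc_k=v\prod_kb_k^2$, the $K+1$ arguments sum to $\Lambda_0-\log v$, where $\Lambda_0$ depends only on the schedule. For one of $v=e^{\pm1}$, this sum has absolute value at least one. The function $\omega$ is convex and nonnegative, with $\omega(0)=0$ and $\omega(z)\ge z^2/6$ on $[-1,1]$. By Jensen's inequality, the contribution is then at least $1/(6(K+1))$.

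Summing over coordinates, any two chains with a common schedule satisfy

$$\mathcal D\big(q;\mathcal N(0,eI)\big)+\mathcal D\big(q';\mathcal N(0,e^{-1}I)\big)\ge\frac{d}{6(K+1)}. \tag{B.4}$$

### Step 3: Show that the agent avoids the better branch

Let $A$ be one state with density $\phi$. Let $B$ be two states with densities $\mathcal N(0,e^{\pm1}I)$. Set

$$\eta=\frac d{24(K+1)},\qquad r=1+\sqrt{2\log(C_1K)},\qquad u(x)=\min\{1,(x_1-r+1)_+\},$$

where $C_1$ is a large universal constant. By (B.4), $\mathcal D_B\ge2\eta$. So (B.2) gives $\mathcal J_{\rm DA}\le-p_BG\eta$ for every schedule and policy.

Now use at every state a chain with $\mathcal D(q;\phi)\to0$, which exists because $\mathcal B$ fits a Gaussian. Then $p_B\to\mathbb E_\phi u\le1/(C_1K)$. For $s\in B$, we have

$$\mathcal D(q;\pi_s)=\mathcal D(q;\phi)+\mathbb E_{q_0}\log(\phi/\pi_s)\le Cd$$

by (B.1). Hence $\sup\mathcal J_{\rm DA}\ge-CGd/(C_1K)\ge-G\eta/10$ for large $C_1$.

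Every near-maximizer therefore has $p_B\le0.1+1/(G\eta)$. The assumption on $H$ gives $G\eta\ge5(r+2)^2\ge45$, and (B.3) completes the proof. ∎

## C Proof of Theorem 4

**Statement to be proved.** Fix a schedule and write $\mathcal D_*(\pi)=\inf_q\mathcal D(q;\pi)$. First let $d=1$. Consider the targets $\pi_g\propto\phi e^g$ with

$$g(x)=\theta\cos(\lambda x+\varphi),\qquad |\theta|\le1/20,\quad \lambda^2\in\{1,2,3\},\quad \varphi\in\mathbb R.$$

We prove that

$$\eta_1:=\sup_g|\mathcal D_*(\pi_g)-\mathcal D_*(\phi)|\ge\frac{c}{K^2\log^3(2K)}. \tag{C.1}$$

**Proof roadmap.** Steps 1 and 2 encode the schedule by a measure with $K$ atoms. Steps 3 and 4 show that a flat gap would force this measure to be too close to Lebesgue measure. Step 5 builds the MDP.

### Step 1: Write the optimum as a splitting scheme

For the target $\phi$, the exact reverse kernels are $\mathcal N(e_kx^k,c_k)$, with $c_k$ as in App. B and $e_k=a_kw_{k-1}/w_k$. Thus

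$$\mathcal D(q;\pi_g)=\mathcal D_*(\phi)+\sum_k\mathbb E\frac{(m_k-e_kx^k)^2}{2c_k}-\mathbb Eg(x^0)+\log\mathbb E_\phi e^g .$$

Let $E_k=e_1\cdots e_k$, with $E_0=1$, and define

$$\beta_k=E_{k-1}^2c_k,\qquad v_k=E_{k-1}^2\sigma_k^2,\qquad v_{K+1}=E_K^2\nu^2.$$

Decomposing the unit variance of $x^0$ under $p^\phi$ shows that $\sum_k\beta_k\le1$.

Let $P_v$ be convolution with $\mathcal N(0,v)$. Let $\mathcal Q_\beta f(y)=\sup_z[f(y+z)-z^2/(2\beta)]$ be the Hopf–Lax operator, with $\mathcal Q_0$ the identity. Backward induction in the variables $E_kx^k$ gives

$$\mathcal D_*(\pi_g)-\mathcal D_*(\phi)=F(g)-F_K(g),$$

where

$$F(g)=\log P_1e^g(0),\qquad F_K(g)=P_{v_{K+1}}\mathcal Q_{\beta_K}P_{v_K}\cdots\mathcal Q_{\beta_1}P_{v_1}g\,(0).$$

Put $u_k=v_1+\dots+v_k$, $T=u_{K+1}$ and $\mu=\sum_{k=1}^K\beta_k\delta_{u_k}$.

### Step 2: Expand in the amplitude

Follow the function $V=\sum_{n\ge1}\theta^nV_n$ through this composition, starting from $V=g$. Heat steps act linearly on each $V_n$. Hopf–Lax steps solve $\partial_\beta V=\frac12(V')^2$, which reads

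$$\partial_\beta V_n=\tfrac12\sum_{i+j=n}V_i'V_j'.$$

Each $V_n$ is a trigonometric polynomial of degree at most $n$ in $\vartheta=\lambda x+\varphi$.

Let $\|\cdot\|_A$ be the sum of the absolute Fourier coefficients. This norm is submultiplicative, heat steps do not increase it, and $\|V_n'\|_A\le n\lambda\|V_n\|_A$. Let $\beta\le1$ be the accumulated Hopf–Lax time. Induction on $n$, with Abel's identity $\sum_{i+j=n}\binom ni i^{i-1}j^{j-1}=2(n-1)n^{n-2}$, gives

$$\|V_n\|_A\le\frac{n^{n-2}}{n!}(\lambda^2\beta)^{n-1}\le(3e)^n .$$

For $|\theta|\le1/20$, the series therefore converges together with all its $x$-derivatives. For real $\theta$ it is a classical solution with bounded derivatives, so it agrees with the Hopf–Lax formula. It follows that $F-F_K$ extends analytically to the complex disc $|\theta|\le1/20$, where it is bounded by $C$ for every schedule.

We compute three coefficients. At accumulated heat time $u$, $V_1=e^{-\lambda^2u/2}\cos\vartheta$. The nonconstant part of $V_2$ is

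$$-\tfrac{\lambda^2}4e^{-2\lambda^2u}m(u)\cos2\vartheta,$$

where $m(u)$ is the integral of $e^{\lambda^2u'}$ over the part of $\mu$ traversed so far. The source of $V_3$ is then

$$V_1'V_2'=\tfrac{\lambda^4}4e^{-5\lambda^2u/2}m(u)(\cos3\vartheta-\cos\vartheta).$$

Hence the coefficients of $\theta\cos\varphi$, $\theta^2\cos2\varphi$ and $\theta^3\cos3\varphi$ in $F_K$ are

$$e^{-\lambda^2T/2},\qquad -\frac{\lambda^2}4e^{-2\lambda^2T}\!\int e^{\lambda^2u}d\mu,\qquad \frac{\lambda^4}8e^{-9\lambda^2T/2}\!\iint e^{\lambda^2(u+u'+\max\{u,u'\})}d\mu\,d\mu. \tag{C.2}$$

The function $\log P_ue^g$ solves $\partial_uV=\frac12V''+\frac12(V')^2$. So the same formulas hold for $F$, with $T=1$ and $\mu$ equal to Lebesgue measure on $[0,1]$.

### Step 3: Pass from values to coefficients

On $[-1/40,1/40]$, the Taylor polynomial of $F-F_K$ of degree $n\ge3$ is bounded by $\eta_1+C2^{-n}$. Bernstein's inequality states that a polynomial $f$ of degree $n$ satisfies $|f'(x)|\le n(1-x^2)^{-1/2}\sup_{[-1,1]}|f|$. Apply it on three nested intervals, and then take Fourier coefficients in $\varphi$. Each quantity in (C.2) differs from its counterpart for $F$ by at most

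$$\eta_2:=Cn^3(\eta_1+2^{-n}).$$

We claim that $\eta_2\ge c/K^2$. We may assume that $\eta_2$ is smaller than a suitable universal constant. The first coefficient then gives $|T-1|\le C\eta_2$ and $T\in[1/2,2]$.

Define

$$Y=e^T,\qquad \tilde\mu=\sum_k\beta_ke^{u_k}\delta_{e^{u_k}},\qquad M_j=\int y^jd\tilde\mu,\qquad M_*=\iint\max\{y,y'\}\,d\tilde\mu\,d\tilde\mu.$$

The second coefficient with $\lambda^2=j+1$ controls $M_j$, and the third with $\lambda=1$ controls $M_*$. Thus $Y,M_0,M_1,M_2,M_*$ are within $C\eta_2$ of their values for Lebesgue measure on $[1,e]$.

### Step 4: Use that there are only $K$ atoms

Let $S(y)=\tilde\mu([1,y])$. Fubini's theorem gives

$$\int_1^Y\big(S(y)-(y-1)\big)^2dy=YM_0^2-M_*-\int\big[(Y-1)^2-(y-1)^2\big]d\tilde\mu+\frac{(Y-1)^3}3 .$$

The right side is a fixed polynomial in $Y,M_0,M_1,M_2,M_*$. It vanishes for Lebesgue measure on $[1,e]$, so it is at most $C\eta_2$.

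On the other hand, $S$ is constant on each of at most $K+1$ intervals that partition $[1,Y]$. An interval of length $l$ contributes at least $l^3/12$ to the left side. So the left side is at least $(Y-1)^3/(12(K+1)^2)$.

This proves $\eta_2\ge c/K^2$. Taking $n$ to be a sufficiently large multiple of $\log(2K)$ gives (C.1).

### Step 5: Build the MDP

Return to dimension $d$. The heat and Hopf–Lax operators preserve sums of functions of separate coordinates, so $\mathcal D_*$ is additive over these product targets. Apply (C.1) in each coordinate, and assign the target with the larger value of $\mathcal D_*$ to $B$. This gives $Cd$-regular product densities with

$$2\eta:=\mathcal D_*(\pi_B)-\mathcal D_*(\pi_A)\ge\frac{c\,d}{K^2\log^3(2K)}.$$

Also $\eta\le Cd$, since $|F-F_K|\le2\|g\|_\infty$.

Use the fork of App. B with one state in each branch, $r=1$, and $u(x)=\min\{1,(x_1+1)_+/2\}$. For a near-maximizer, (B.2) gives

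$$\mathcal J_{\rm DA}\le-\mathcal D_\circ-G\mathcal D_*(\pi_A)-p_BG\eta.$$

Reflect its chain at $\circ$ by $x^k\mapsto-x^k$. This preserves $\mathcal D_\circ$ and replaces $p_B$ by $1-p_B$. Optimizing the chains on the two branches then gives

$$\sup\mathcal J_{\rm DA}\ge-\mathcal D_\circ-G\mathcal D_*(\pi_A)-(1-p_B)G\eta.$$

Hence $(2p_B-1)G\eta\le1$. The assumption on $H$ gives $G\eta\ge45$, so $p_B\le0.6$. Now (B.3) completes the proof. ∎
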